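# Sign-Mix: The Exact Minimax Risk of Random Mixup for Private Data Release

Claude

*Autonomous unpublished manuscript*

## Abstract

Private mixup publishes noisy averages of random groups of records. For linear regression on such a release, Li, Cao and Yao bound the estimation error by a quantity of order at least $n^{-1/4}$, and they choose the mixup degree by minimizing that bound. We show that a noise-corrected estimator on the same release converges at the non-private rate $n^{-1/2}$. In growing dimension, we then determine the minimax risk, including its constant, over all estimators and all subsampled mixups with i.i.d. bounded weights. The answer is governed by an efficiency $\eta\le1$, the share of the privacy budget spent on second moments. Nonnegative weights cannot exceed $\eta\approx0.3238$, which plain averaging attains. Random signs make $\eta$ tend to one. This divides the privacy term of the risk by $3.09$, and no other weight law does better.

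## 1 Introduction

A private data release lets analysts fit models repeatedly without further privacy loss. DPMix [11], which builds on mixup [22], produces one by averaging random groups of about $m$ records and adding Gaussian noise. It was observed there that utility peaks at an intermediate mixup degree $m$, the "sweet spot".

Li, Cao and Yao [14] analyzed this phenomenon under $\mu$-Gaussian differential privacy ($\mu$-GDP). Suppose that $T>n$ averages are released from $n$ records in dimension $p$, with $m=\nu n/\sqrt T\to\infty$. Their main result [14, Theorem 3.2] states that least squares on the release satisfies

$$
\|\tilde\beta-\beta^*\|_2\lesssim\frac{1}{\sqrt{\nu\ln(1+\mu^2/\nu^2)}}\,\frac{T^{1/4}}{\sqrt n}+\sqrt{\frac pn}\,\ln n. \tag{1}
$$

This bound is never smaller than order $n^{-1/4}$, and it deteriorates as more samples are released. Moreover, minimizing an upper bound for one estimator does not show which release is best. ***Our contributions address both points.***

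First, we prove a finite-sample bound that holds for every mixup degree $m\le n/2$ (Theorem 3.2). For least squares, it replaces the first term of (1) by its square and removes the logarithm. For a noise-corrected estimator, it gives the rate $n^{-1/2}$ for all $T\ge n$.

Second, we find the exact minimax risk as $p\to\infty$ (Theorem 3.3). The lower bound covers every estimator, release size, mixup degree $m\le n/2$, noise balance and bounded weight law. It shows that the sweet spot is a property of the release and cannot be removed by better estimation.

Third, we solve the design problem (Corollary 3.4). Plain averaging with $m\approx0.505\,\mu n/\sqrt T$ is optimal among nonnegative weights. A signed version, **Sign-Mix**, has a privacy term $3.09$ times smaller and is optimal among all weights.

Appendix A discusses related work, and Appendices C–F contain the proofs.

## 2 Sign-Mix: Weighted Mixup and Noise Correction

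Two effects limit regression on averaged data. Part of the privacy budget pays for moments that regression does not use, and the added noise shrinks least squares towards zero. We treat them in turn.

**Saving budget via random signs.**

**Definition 2.1 (Weighted mixup).** A *design* consists of a release size $T$, a real mixup degree $0<m\le n/2$, noise scales $\sigma_x,\sigma_y>0$, and the law of a bounded weight $a$ with $\mathbb Ea^2>0$. Its output is given by Algorithm 1. *Avg-Mix*, the mechanism of [14], has $a=1$. *Sign-Mix* has $a$ uniform on $\{-1,1\}$.

> **Algorithm 1 (Weighted mixup).** Set $q=m/n$, $s_x=C_x\sigma_x$ and $s_y=C_y\sigma_y$.
>
> 1. Clip each record so that $\|x_i\|\le C_x$ and $|y_i|\le C_y$.
> 2. For $t\le T$ and $i\le n$, draw $b_{ti}\sim\mathrm{Bernoulli}(q)$ and a copy $a_{ti}$ of $a$, all independently. Put $w_{ti}=b_{ti}a_{ti}$.
> 3. With independent standard Gaussians $\xi_t\in\mathbb R^p$ and $\xi'_t\in\mathbb R$, release
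> $$\tilde x_t=\frac1m\Big(\sum_iw_{ti}x_i+s_x\xi_t\Big),\qquad \tilde y_t=\frac1m\Big(\sum_iw_{ti}y_i+s_y\xi'_t\Big).$$

Write $u=\sigma_x^{-2}+\sigma_y^{-2}$. As in [14], let $\lambda=\sigma_y/\sigma_x$ be the noise balance, and put

$$
C_X^2=C_x^2(1+\lambda^{-2}),\qquad C_Y^2=C_y^2(1+\lambda^2).
$$

Then $s_x^2=C_X^2/u$ and $s_y^2=C_Y^2/u$.

**Definition 2.2 (Efficiency).** With $c_k=\mathbb Ea^k$, define

$$
\chi=\chi(u)=\sum_{k\ge1}\frac{c_k^2u^k}{k!},\qquad \eta=\frac{c_2^2u^2/2}{\chi}\in(0,1].
$$

We will see that $\chi$ measures the privacy loss and that its $k$-th term pays for moments of order $k$. For Avg-Mix, $\chi=e^u-1$. A small $u$ spends the budget on the mean, and a large $u$ spends it on high moments, which explains the sweet spot. For Sign-Mix, $\chi=\cosh u-1$. The mean costs nothing, and $\eta\to1$ as $u\to0$.

**Removing shrinkage via noise correction.** Let $v=\mathrm{Var}(w_{ti})$, which is $q(1-q)$ for Avg-Mix and $q$ for Sign-Mix. Put

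$$
\kappa_x=\frac{s_x^2}{nv},\qquad\kappa_y=\frac{s_y^2}{nv}.
$$

**Definition 2.3 (Corrected estimator).** Let $\hat S$ be the sample covariance, with denominator $T-1$, of the vectors $m(\tilde x_t,\tilde y_t)/\sqrt{nv}$. Define

$$
\hat\beta=(\hat S_{xx}-\kappa_xI)^{-1}\hat S_{xy},
$$

using a pseudo-inverse if necessary.

This is the classical measurement-error correction [9]. It does not require the private data to be centered.

## 3 Gaussian Differential Privacy and Optimal Mixup Design

### 3.1 Privacy Guarantee of Algorithm 1

Neighboring datasets differ by adding or removing one record, and all design parameters, including $q$, are public. Let $G_\mu$ be the trade-off function for testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. A mechanism is $\mu$-GDP if its trade-off functions on neighbors are at least $G_\mu$ [8]. We call a design

- *calibrated* if $Tq^2\chi=\mu^2$;
- *admissible* if $T\ln(1+q^2\chi)\le\mu^2$.

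Every calibrated design is admissible. For Avg-Mix with $\nu=m\sqrt T/n$, calibration means $u=\ln(1+\mu^2/\nu^2)$, which is the choice made in [14].

**Theorem 3.1.**

(i) *The largest order-2 Rényi divergence of the release with an added record from the release without it equals $T\ln(1+q^2\chi)$. In particular, every $\mu$-GDP design is admissible.*

(ii) *Calibrated Avg-Mix and Sign-Mix designs are asymptotically $\mu$-GDP when $T\to\infty$ with $\mu$ fixed and $u$ bounded.*

For Avg-Mix these facts are known [5, 14, 15]. Appendix C gives the short extension that we need.

### 3.2 Estimation Error in Linear Models

**Problem Setup.** Let $y=X\beta^*+\epsilon$, where $X\in\mathbb R^{n\times p}$ is fixed and

$$
\|x_i\|\le C_x,\qquad\Sigma=X^\top X/n\succeq\lambda_{\min}I\succ0,\qquad\mathbb E\epsilon=0,\qquad\mathrm{Cov}(\epsilon)\preceq\sigma^2I.
$$

Write $\|z\|_\Sigma^2=z^\top\Sigma z$, so that $\|z\|^2\le\|z\|_\Sigma^2/\lambda_{\min}$. Let $\mathcal C$ be the event that no label is clipped. The model of [14] omits clipping, and in that model $\mathcal C$ can be dropped below. Let $\tilde\beta$ be the uncorrected least squares estimator on the release, without intercept.

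**Main Result.**

**Theorem 3.2.** *Consider Avg-Mix or Sign-Mix with $T\ge2$. For $\delta\in(0,1)$, set*

$$
\varepsilon_0=9\Big(1+\sqrt{3+u/4}\Big)\sqrt{\frac{p+1+2\ln(2/\delta)}T},\qquad\varepsilon_1=\varepsilon_0\Big(1+\frac{\kappa_x}{\lambda_{\min}}\Big),
$$

$$
\mathcal V=\frac{\sigma^2p}n\Big(1+\frac1{Tv}\Big)+\frac{p+1}{T-1}\Big(1+\frac{\kappa_x}{\lambda_{\min}}\Big)\big(\sigma^2+\kappa_y+\kappa_x\|\beta^*\|^2\big).
$$

*There is an event $\mathcal E$ of probability at least $1-\delta$ with the following properties.*

(a) *If $\varepsilon_1<1$, then*
$$\mathbb E\big[\|\hat\beta-\beta^*\|_\Sigma^2\,\mathbf 1_{\mathcal E\cap\mathcal C}\big]\le\frac{\mathcal V}{(1-\varepsilon_1)^2}.$$

(b) *If $\varepsilon_0<1$, and $y$ and the columns of $X$ are centered as in [14], then*
$$\mathbb E\big[\|\tilde\beta-\beta^*\|_\Sigma^2\,\mathbf 1_{\mathcal E\cap\mathcal C}\big]\le\frac{\mathcal V+\kappa_x^2\|\beta^*\|^2/\lambda_{\min}}{(1-\varepsilon_0)^2}.$$

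For calibrated designs, $uq\sqrt T=\mu\sqrt{2\eta}$, and hence

$$
(\kappa_x,\kappa_y)=\frac qv\cdot\frac{\sqrt T}{n\mu\sqrt{2\eta}}\,(C_X^2,C_Y^2). \tag{2}
$$

**Comparison with Theorem 3.2 of Li, Cao and Yao.** Fix $p$, $\mu$, $\nu$ and the other constants, and let $T\ge n$. Then $\kappa_x,\kappa_y\asymp1/m\asymp\sqrt T/n$, so $\mathcal V=O(1/n)$. Markov's inequality gives the following orders in probability.

| Result | Estimator | Condition on $m$ | $\ell_2$ error |
|---|---|---|---|
| [14] | $\tilde\beta$ | $m\to\infty$ | $T^{1/4}/\sqrt n+\ln n/\sqrt n$ |
| Theorem 3.2(b) | $\tilde\beta$ | none | $\sqrt T/n+1/\sqrt n$ |
| Theorem 3.2(a) | $\hat\beta$ | none | $1/\sqrt n$ |

No upper bound on the eigenvalues of $\Sigma$ is needed. An appendix of [14] argues that $\tilde\beta$ is inconsistent for bounded $m$. The corrected estimator keeps the rate $n^{-1/2}$ in that case too.

### 3.3 The Exact Minimax Risk

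**Problem Setup.** Now let $\epsilon\sim\mathcal N(0,\sigma^2I)$, and let $\Theta_n$ be the set of pairs $(X,\beta^*)$ with

$$
\|x_i\|\le C_x,\qquad\Sigma\succeq\lambda_{\min}I,\qquad\|\beta^*\|\le B,\qquad\|X\beta^*\|_\infty\le C_y/2.
$$

The minimax risk of a design $\mathcal D$ is

$$
R(\mathcal D)=\inf_{\check\beta}\sup_{\Theta_n}\mathbb E\|\check\beta-\beta^*\|^2.
$$

Here $\check\beta$ ranges over all estimators based on the output of Algorithm 1, with clipping included. Define

$$
\Psi=\min_{\lambda>0}C_X^2(C_Y^2+B^2C_X^2).
$$

Differentiating in $\lambda^2$ shows that the minimizer solves $C_y^2(\lambda^4-\lambda^2)=2B^2C_x^2$. It is therefore

$$
\lambda_*^2=\tfrac12\Big(1+\sqrt{1+8B^2C_x^2/C_y^2}\Big).
$$

We fix $\mu,B,\lambda_{\min}>0$, allow any bounded sequence $\sigma\ge0$, and assume that as $n\to\infty$,

$$
p\to\infty,\qquad1<\liminf\frac{C_x^2}{p\lambda_{\min}}\le\limsup\frac{C_x^2}{p\lambda_{\min}}<\infty,\qquad\frac{C_y^2}{\ln n}\to\infty,\qquad\frac{p\Psi}{n^2}\to0. \tag{3}
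$$

Taking traces shows that $C_x^2\ge p\lambda_{\min}$ is necessary for $\Theta_n$ to be nonempty, so the second condition asks for constant slack. The third makes label clipping rare. The fourth says that the risk below tends to zero.

**Main Result.** For $\eta\in(0,1]$, put

$$
\mathcal R(\eta)=\underbrace{\frac{\sigma^2p}{n\lambda_{\min}}}_{\text{sampling}}+\underbrace{\frac{p\,\Psi}{2\eta\,\mu^2n^2\lambda_{\min}^2}}_{\text{privacy}}.
$$

**Theorem 3.3.** *Assume (3), and let $\bar\eta\in(0,1]$.*

(i) *Every sequence of admissible designs with $\limsup\eta\le\bar\eta$ satisfies*
$$R(\mathcal D)\ge(1-o(1))\,\mathcal R(\bar\eta).$$

(ii) *Consider calibrated Avg-Mix or Sign-Mix with $\eta\to\bar\eta$, $\lambda=\lambda_*$, $q\to0$ and $Tp^2/n^2\to\infty$. The projection of $\hat\beta$ onto the ball of radius $B$ has risk at most $(1+o(1))\mathcal R(\bar\eta)$, uniformly over $\Theta_n$.*

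For any choice of $u$, the conditions on $q$ and $T$ in (ii) hold once $T$ is large enough. Define

$$
\eta_+=\max_{u>0}\frac{u^2}{2(e^u-1)}=0.3238\ldots
$$

The maximum is attained at the positive root $u_+=1.5936\ldots$ of $u=2(1-e^{-u})$.

**Corollary 3.4.** *Assume (3).*

(a) *For calibrated Avg-Mix with $m=\nu n/\sqrt T$, $\nu$ fixed, $\lambda=\lambda_*$ and $Tp^2/n^2\to\infty$,*
$$
R(\mathcal D)\sim\frac{\sigma^2p}{n\lambda_{\min}}+\frac{p\,\Psi}{n^2\lambda_{\min}^2\,\nu^2\ln^2(1+\mu^2/\nu^2)}.
$$

(b) *Over all admissible designs with $a\ge0$, we have $\inf_{\mathcal D}R(\mathcal D)\sim\mathcal R(\eta_+)$. Avg-Mix attains this value with $\nu=\mu/\sqrt{e^{u_+}-1}\approx0.505\,\mu$.*

(c) *Over all admissible designs, we have $\inf_{\mathcal D}R(\mathcal D)\sim\mathcal R(1)$. Sign-Mix attains this value with $u\to0$.*

*The attaining designs are asymptotically $\mu$-GDP.*

**Remark 3.5.** The degree in (b) also minimizes (1), so the rule proposed in [14] is optimal for Avg-Mix against all estimators. The privacy terms in (b) and (c) differ by the factor $1/\eta_+\approx3.09$. Sign-Mix already has $\eta>0.92$ at $u=1$.

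**Remark 3.6.** Let $\sigma>0$ be fixed and $C_y=O(\sqrt p)$. Then (3) requires $n\gg p^{3/2}$, and the privacy term has order $p^3/n^2$. In this regime, some mixup attains the non-private risk to first order if and only if $n\gg p^2$.

## 4 Conclusion

The regression error of private mixup is much smaller than previously shown. In growing dimension, its optimal value has a closed form. That value is determined by the share of the privacy budget spent on second moments, which identifies the best degree, noise balance and weights.

## References

1. D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.
2. L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783.
3. J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.
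4. G. Brown et al. Insufficient statistics perturbation: stable estimators for private least squares. arXiv:2404.15409.
5. Z. Bu, J. Dong, Q. Long, W. J. Su. Deep learning with Gaussian differential privacy. *Harvard Data Science Review*, 2020.
6. T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.
7. S. Das, A. Dasgupta. Private sparse sketches for linear regression. arXiv:2511.07365.
8. J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. *JRSS B*, 2022.
9. W. A. Fuller. *Measurement Error Models*. Wiley, 1987.
10. R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
11. K. Lee, H. Kim, K. Lee, C. Suh, K. Ramchandran. Synthesizing differentially private datasets using random mixing. *ISIT*, 2019.
12. O. Lev, V. Srinivasan, M. Shenfeld, K. Ligett, A. Sekhari, A. C. Wilson. The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. arXiv:2505.24603.
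13. O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, A. C. Wilson. Near-optimal private linear regression via iterative Hessian mixing. arXiv:2601.07545.
14. D. Li, Y. Cao, Y. Yao. NeuroMixGDP: a neural collapse-inspired random mixup for private data release. *CPAL*, 2024. arXiv:2202.06467.
15. I. Mironov, K. Talwar, L. Zhang. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530.
16. R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *PTRF*, 2016. arXiv:1312.2903.
17. O. Sheffet. Differentially private ordinary least squares. *ICML*, 2017.
18. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
19. Y.-X. Wang. Revisiting differentially private linear regression: optimal and adaptive prediction & estimation in unbounded domain. *UAI*, 2018.
20. R. Wu et al. Differentially private multi-party data release for linear regression. arXiv:2206.07998.
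21. Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.
22. H. Zhang, M. Cissé, Y. Dauphin, D. Lopez-Paz. mixup: beyond empirical risk minimization. *ICLR*, 2018.

## Appendix A. Related Works

### A.1 Private mixing and sketching

The closest work is [14]. We take from it the mechanism, the linear model and the parametrization by $\nu$ and $\lambda$. Wu et al. [20] use the correction of Definition 2.3 on noisy unmixed records. They also mix records with a public sign matrix, for which their rate is $n^{-1/4}$.

Sparse signed weights go back to Achlioptas [1]. Private Gaussian sketches are studied in [3, 12, 17], and private sparse sketches in [7]. To our knowledge, neither the exact risk of a mixup release nor a matching lower bound over estimators and weight laws was known. Remark E.4 extends our lower bound to the Gaussian sketch with data-independent noise.

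### A.2 Private regression

The order $p^3/n^2$ of the privacy term also arises for sufficient statistics perturbation [19] and for iterative Hessian mixing [13]. The latter accesses the data over several rounds. We obtain this order from a single mixup release, without logarithmic factors and with the optimal constant.

For subgaussian random designs, other algorithms reach a privacy term of order $p^2/n^2$ up to logarithms [4], which nearly matches the general lower bound [6]. Theorem 3.3 thus exhibits an additional factor $p$ for mixup that general lower bounds do not detect.

### A.3 Techniques

Expanding the $\chi^2$-divergence of Gaussian mixtures in moments is standard; see, for example, [21]. Fisher information and score arguments have been used for private lower bounds in [2, 6]. Our argument adds a term-by-term comparison between the Fisher information of a mixed sample and its privacy cost.

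## Appendix B. Limitations

Our optimality statements concern i.i.d. weights and data-independent noise. They do not cover Dirichlet weights, hierarchical sampling or adaptive releases. The exact constant requires (3), in particular $p\to\infty$, although Theorem 3.2 does not. As in [14], the GDP guarantee of the attaining designs is asymptotic. We report no experiments.

## Appendix C. Privacy Analysis: Proof of Theorem 3.1

Put $\zeta_i=(x_i/s_x,y_i/s_y)$, so that $\|\zeta_i\|^2\le u$ after clipping. Up to a known rescaling, one released row is

$$
W=\sum_iw_i\zeta_i+\xi,\qquad\xi\sim\mathcal N(0,I_{p+1}). \tag{4}
$$

Let $\varphi$ denote the standard Gaussian density, and define

$$
\Phi_\zeta(z)=\mathbb E_a\exp\big(a\langle\zeta,z\rangle-a^2\|\zeta\|^2/2\big).
$$

Then $\varphi\Phi_\zeta$ is the density of $a\zeta+\xi$. If $a'$ is an independent copy of $a$, Gaussian integration gives

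$$
\langle\Phi_\zeta,\Phi_{\zeta'}\rangle_{L^2(\varphi)}=\mathbb Ee^{aa'\langle\zeta,\zeta'\rangle}=\sum_{k\ge0}\frac{c_k^2}{k!}\langle\zeta^{\otimes k},\zeta'^{\otimes k}\rangle. \tag{5}
$$

**Single step.** Let $P=\mathcal N(0,1)$, and let $Q$ be the law of $w\sqrt u+\mathcal N(0,1)$. Consider a dataset with rescaled records $\zeta_i$ and an added record $\zeta$. The randomized map

$$
z\mapsto z\zeta/\sqrt u+\mathcal N(0,I-\zeta\zeta^\top/u)+\sum_iw_i\zeta_i
$$

sends $P$ and $Q$ to the laws of a row without and with $\zeta$, respectively. Every neighboring pair of releases is therefore a post-processing of $(P^{\otimes T},Q^{\otimes T})$. Nothing is lost when all $\zeta_i=0$ and $\|\zeta\|^2=u$.

We have $dQ/dP=1+\Delta$ with $\Delta=q(\Phi_{\sqrt u}-1)$. By (5), $\mathbb E_P\Delta=0$ and $\mathbb E_P\Delta^2=q^2\chi$.

**Proof of (i).** The order-2 divergence of $Q^{\otimes T}$ from $P^{\otimes T}$ is $T\ln(1+q^2\chi)$, and post-processing cannot increase it. For a $\mu$-GDP design, Blackwell's theorem [8] makes this pair a post-processing of $(\mathcal N(0,1),\mathcal N(\mu,1))$. The divergence of that pair is $\mu^2$.

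**Proof of (ii).** The Hermite component of degree $k$ of $\Phi_{\sqrt u}$ has squared norm $c_k^2u^k/k!$. Gaussian hypercontractivity therefore gives

$$
\|\Phi_{\sqrt u}-1\|_{L^4(P)}^2\le\chi(3u).
$$

For both weight laws, $\chi(3u)/\chi(u)$ is bounded when $u$ is bounded. Since $\mathbb E_P\Delta^2=\mu^2/T$, it follows that $\mathbb E_P\Delta^4=O(T^{-2})$.

Under $P^{\otimes T}$, Lyapunov's theorem gives $\sum_t\Delta_t\Rightarrow\mathcal N(0,\mu^2)$. The moment bounds also give $\sum_t\Delta_t^2\to\mu^2$ and $\sum_t|\Delta_t|^3\to0$ in probability. As $\Delta\ge-1/2$, we have $|\ln(1+\Delta)-\Delta+\Delta^2/2|\le|\Delta|^3$.

The log-likelihood ratio thus converges to $\mathcal N(-\mu^2/2,\mu^2)$ under $P^{\otimes T}$. By Le Cam's third lemma, it converges to $\mathcal N(\mu^2/2,\mu^2)$ under $Q^{\otimes T}$. By the Neyman–Pearson lemma, the trade-off functions in both orders converge to $G_\mu$. ∎

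## Appendix D. Proof of Theorem 3.2

We use the following result.

**Lemma D.1 (Oliveira [16]).** *Let $Z_1,\dots,Z_T\in\mathbb R^d$ be i.i.d. with second moment matrix $M$. Suppose that $\sqrt{\mathbb E(z^\top Z_1)^4}\le h\,z^\top Mz$ for all $z$, where $h>1$. Then, with probability at least $1-\delta$,*
$$\frac1T\sum_tZ_tZ_t^\top\succeq\Big(1-9h\sqrt{\frac{d+2\ln(2/\delta)}T}\Big)M.$$

Theorem 3.1 of the arXiv version states this with $7$ in place of $9$.

We analyze the release with unclipped labels, which agrees with the actual release on $\mathcal C$. Let $(V_t,V_t')=m(\tilde x_t,\tilde y_t)/\sqrt{nv}$ and $S=\mathrm{Cov}(V_t)=\Sigma+\kappa_xI$. The fourth cumulant $k_4$ of $w_{ti}$ is $v(1-6v)$ for Avg-Mix and $v(1-3v)$ for Sign-Mix. In both cases $k_4\le v$.

**Step 1: the smallest eigenvalue.** For a unit vector $z$, the fourth cumulant of $z^\top V_t$ is

$$
\frac{k_4}{n^2v^2}\sum_i(z^\top x_i)^4\le\frac{C_x^2}{nv}\,z^\top\Sigma z\le u\kappa_x\,z^\top\Sigma z\le\frac u4(z^\top Sz)^2.
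$$

The kurtosis of $z^\top V_t$ is therefore at most $3+u/4$. By the Minkowski and Cauchy–Schwarz inequalities, $Z_t=(1,V_t-\mathbb EV_t)$ satisfies the hypothesis of Lemma D.1 with $h=1+\sqrt{3+u/4}$ and $M=\mathrm{diag}(1,S)$.

Let $\mathcal E$ be the event given by the lemma. On $\mathcal E$, for every $z$,

$$
\frac1T\sum_t\big(z^\top(V_t-\bar V)\big)^2=\min_{c\in\mathbb R}\frac1T\sum_t\big(c+z^\top(V_t-\mathbb EV_t)\big)^2\ge(1-\varepsilon_0)z^\top Sz. \tag{6}
$$

Consequently $\hat\Sigma:=\hat S_{xx}-\kappa_xI\succeq\Sigma-\varepsilon_0S\succeq(1-\varepsilon_1)\Sigma$ on $\mathcal E$.

**Step 2: the fluctuation.** Define

$$
E_t=V_t'-V_t^\top\beta^*=\frac{\sum_iw_{ti}\epsilon_i+s_y\xi_t'-s_x\xi_t^\top\beta^*}{\sqrt{nv}},\qquad g=\frac{X^\top\epsilon}n.
$$

Then $\mathbb Eg=0$ and $\mathbb E\|g\|_{\Sigma^{-1}}^2\le\sigma^2p/n$. Given $\epsilon$, the pairs $(V_t,E_t)$ are i.i.d., with

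$$
\mathrm{Cov}(V_t,E_t)=g-\kappa_x\beta^*,\qquad\mathrm{Var}(E_t)=\|\epsilon\|^2/n+\kappa_y+\kappa_x\|\beta^*\|^2.
$$

Write their sample covariance as $g-\kappa_x\beta^*+\Delta$, so that $\mathbb E[\Delta\mid\epsilon]=0$.

The unbiased sample covariance of $T$ i.i.d. scalar pairs $(U,E)$ has variance

$$
\frac{\mathrm{cum}(U,U,E,E)}T+\frac{\mathrm{Var}(U)\mathrm{Var}(E)+\mathrm{Cov}(U,E)^2}{T-1}. \tag{7}
$$

Apply (7) to each coordinate of $\Sigma^{-1/2}V_t$ and sum. This gives

$$
\mathbb E\big[\|\Delta\|_{\Sigma^{-1}}^2\mid\epsilon\big]=\frac{k_4\sum_i\epsilon_i^2\,x_i^\top\Sigma^{-1}x_i}{Tn^2v^2}+\frac{\mathrm{tr}(\Sigma^{-1}S)\,\mathrm{Var}(E_t)+\|g-\kappa_x\beta^*\|_{\Sigma^{-1}}^2}{T-1}.
$$

Since $\sum_ix_i^\top\Sigma^{-1}x_i=np$, the first term has expectation at most $\sigma^2p/(nTv)$. For the second term, we have $\mathrm{tr}(\Sigma^{-1}S)\le p(1+\kappa_x/\lambda_{\min})$. Using $p\le n$, we also have

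$$
\mathbb E\|g-\kappa_x\beta^*\|_{\Sigma^{-1}}^2\le\frac{\sigma^2p}n+\frac{\kappa_x^2\|\beta^*\|^2}{\lambda_{\min}}\le\Big(1+\frac{\kappa_x}{\lambda_{\min}}\Big)\big(\sigma^2+\kappa_x\|\beta^*\|^2\big).
$$

Together these yield

$$
\mathbb E\|g+\Delta\|_{\Sigma^{-1}}^2=\mathbb E\|g\|_{\Sigma^{-1}}^2+\mathbb E\|\Delta\|_{\Sigma^{-1}}^2\le\mathcal V. \tag{8}
$$

**Step 3: the two estimators.** On $\mathcal E$ we have $\hat\beta-\beta^*=\hat\Sigma^{-1}(g+\Delta)$. By Step 1,

$$
\|\hat\beta-\beta^*\|_\Sigma\le(1-\varepsilon_1)^{-1}\|g+\Delta\|_{\Sigma^{-1}}.
$$

Now (8) proves (a).

For (b), centering makes the conditional mean of $(V_t,E_t)$ zero. Write $T^{-1}\sum_tV_tE_t=g-\kappa_x\beta^*+\tilde\Delta$. The variance formula (7) holds for this average with $T$ in place of $T-1$, so (8) holds for $\tilde\Delta$. By (6),

$$
\tilde S:=T^{-1}\sum_tV_tV_t^\top\succeq(1-\varepsilon_0)\Sigma\quad\text{on }\mathcal E.
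$$

Finally, $\tilde\beta-\beta^*=\tilde S^{-1}(g+\tilde\Delta-\kappa_x\beta^*)$, and $g+\tilde\Delta$ has mean zero. This proves (b). ∎

## Appendix E. Proof of Theorem 3.3

Since $\Psi\ge B^2C_x^4$, condition (3) implies $p^{3/2}=o(n)$. It also implies that $\mathcal R(\bar\eta)$ is at least a constant times $n^{-2}$.

### E.1 The upper bound

Because $\eta\to\bar\eta>0$, the sequence $u$ is bounded. As $\lambda_*\ge1$, we have $C_X^2\asymp p$. By (2), $\kappa_x\asymp p\sqrt T/n\to\infty$. Also $Tv\ge\frac\mu2\sqrt{T/\chi}\to\infty$.

Apply Theorem 3.2(a) with $\delta=n^{-3}$. Then

$$
\varepsilon_1^2=O\big((p+\ln n)p^2/n^2\big)\to0.
$$

Moreover, $\mathbb P(\mathcal C^c)\le\mathbb P(\|\epsilon\|_\infty>C_y/2)\le n^{-3}$ for large $n$. Projection does not increase the error and bounds its square by $4B^2$. The risk is therefore at most

$$
(1+o(1))\Big[\frac{\sigma^2p}{n\lambda_{\min}}+\frac{p\,\kappa_x(\kappa_y+B^2\kappa_x)}{T\lambda_{\min}^2}\Big]+\frac{8B^2}{n^3}.
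$$

By (2) and $q/v\to1$, this equals $(1+o(1))\mathcal R(\bar\eta)$, which proves (ii).

The rest of this appendix proves (i). We bound the Fisher information of a row by a series with the same coefficients as $\chi$. We then construct datasets on which only the second term of this series matters.

### E.2 Fisher information of one mixed sample

**Lemma E.1.** *Let the vectors $\zeta_i$ in (4) depend smoothly on a scalar parameter, and write $\partial$ for the derivative. The Fisher information of $W$ is at most*

$$
q^2\sum_{k\ge1}\frac{c_k^2}{k!}\Big[\Big\|\sum_i\partial(\zeta_i^{\otimes k})\Big\|^2+\frac q{1-q}\sum_i\big\|\partial(\zeta_i^{\otimes k})\big\|^2\Big].
$$

*Proof.* Put $Z=\sum_iw_i\zeta_i$ and $Z_{-i}=Z-w_i\zeta_i$. For each $i$, the density of $W$ can be written as

$$
f(z)=\mathbb E\big[(1-q)\varphi(z-Z_{-i})+q\,(\varphi\Phi_{\zeta_i})(z-Z_{-i})\big].
$$

The weights are bounded, so we may differentiate under the expectation. Differentiating in each $\zeta_i$ separately and summing gives

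$$
\partial f(z)=q\sum_i\mathbb E\big[(\varphi\,\partial\Phi_{\zeta_i})(z-Z_{-i})\big].
$$

The event $\{b_i=0\}$ has probability $1-q$ and is independent of $Z_{-i}$. On this event $Z=Z_{-i}$. Hence

$$
\partial f(z)=\mathbb E\big[\varphi(z-Z)\,U(z-Z)\big],\qquad U=\frac q{1-q}\sum_i(1-b_i)\,\partial\Phi_{\zeta_i}.
$$

In other words, the score is $\mathbb E[U(\xi)\mid W]$. By Jensen's inequality and the independence of $\xi$ and $(b_i)$, the information is at most

$$
\mathbb EU(\xi)^2=q^2\Big\|\sum_i\partial\Phi_{\zeta_i}\Big\|_{L^2(\varphi)}^2+\frac{q^3}{1-q}\sum_i\|\partial\Phi_{\zeta_i}\|_{L^2(\varphi)}^2.
$$

Differentiating (5) in both arguments evaluates these norms and gives the claim. ∎

### E.3 A least favorable family

Divide the features by $\sqrt{\lambda_{\min}}$ and the labels by $B\sqrt{\lambda_{\min}}$. We may then assume $B=\lambda_{\min}=1$. Fix constants $\beta_1\in(0,1)$, $L>0$, $\omega>1$ and $\rho<1$ such that $\limsup\omega^2p/C_x^2<\rho$. Asymptotic notation below may depend on these constants, but it is uniform over designs.

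For a design with balance $\lambda$, put $r=\lambda^2/(1+\lambda^2)$. Then

$$
s_x^{-2}=ur/C_x^2,\qquad s_y^{-2}=u(1-r)/C_y^2.
$$

Define

$$
F(r)=\frac{\beta_1^2C_x^2}r+\frac{C_y^2}{1-r},\qquad\Psi_1=\min_{0<r<1}\frac{C_x^2F(r)}r.
$$

This is $\Psi$ with $B$ replaced by $\beta_1$, so $\Psi_1\ge\beta_1^2\Psi$. The next lemma gives one perturbation direction that is hard for every noise balance.

**Lemma E.2.** *There are $\alpha_1<0<\alpha_2$ with $\alpha_2-\beta_1\alpha_1=1$ such that $A_1=\alpha_1^2/C_x^2$ and $A_2=\alpha_2^2/C_y^2$ satisfy*

$$
A_1\le A_2\le\frac{4C_x^2}{\Psi_1},\qquad\phi(r):=r\big(A_1r+A_2(1-r)\big)\le\frac{C_x^2}{\Psi_1}\quad\text{for all }r\in[0,1].
$$

*Proof.* Let $r_*$ attain $\Psi_1$, and write $F_*=F(r_*)$. Set

$$
\alpha_1=-\frac{\beta_1C_x^2}{r_*F_*},\qquad\alpha_2=\frac{C_y^2}{(1-r_*)F_*}.
$$

Direct substitution gives

$$
\alpha_2-\beta_1\alpha_1=1,\qquad A_1r_*+A_2(1-r_*)=1/F_*,\qquad F'(r_*)=(A_2-A_1)F_*^2.
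$$

The optimality condition $r_*F'(r_*)=F_*$ becomes $r_*(A_2-A_1)=1/F_*$. Thus $A_2>A_1$, the quadratic $\phi$ is concave, and $\phi'(r_*)=0$. Its maximum is $r_*/F_*=C_x^2/\Psi_1$. Finally, $A_2\le4\phi(1/2)$. ∎

For a matrix $H\in\{\pm1\}^{n\times p}$, let $h_i\in\{\pm1\}^{p-1}$ be its $i$-th row without the first entry. Put $G_{il}=\langle h_i,h_l\rangle$.

**Lemma E.3.** *One can choose $H$ so that*

$$
\|H^\top H/n-I\|_{\mathrm{op}}=o(1),\qquad\Big\|\sum_ih_i\Big\|^2\le4np,\qquad\sum_{i,l}|G_{il}|^3=o(n^2p^2).
$$

*Proof.* Take independent uniform signs. By [18, Theorem 4.6.1], the operator norm is $O(\sqrt{p/n})$ with probability at least $1-2e^{-p}$.

The second quantity has mean at most $np$. For $i\ne l$ we have $\mathbb EG_{il}^4\le3p^2$, so the third quantity has mean at most $np^3+3n^2p^{3/2}=o(n^2p^2)$. Each of these two exceeds four times its mean with probability at most $1/4$. All three bounds therefore hold together with positive probability. ∎

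**The prior.** Fix such an $H$, and let $x_i^0$ be the rows of $\omega H$. Put $\tau=\sqrt{L\Psi}/n$. Draw the following independently:

- the noise $\epsilon\sim\mathcal N(0,\sigma^2I_n)$;
- a vector $\gamma\sim\mathcal N(0,L\sigma^2I_{p-1}/n)$;
- a vector $\theta\in[-\tau,\tau]^{p-1}$ with i.i.d. coordinates of density $\tau^{-1}\cos^2(\pi\theta_j/(2\tau))$.

The last density has Fisher information $\pi^2/\tau^2$. Define

$$
y_i^0=\beta_1x_{i1}^0+\omega\langle h_i,\gamma\rangle+\epsilon_i,\qquad x_i=x_i^0+\alpha_1\omega\langle h_i,\theta\rangle e_1,\qquad y_i=y_i^0+\alpha_2\omega\langle h_i,\theta\rangle.
$$

Since $\alpha_2-\beta_1\alpha_1=1$, these data follow the linear model exactly:

$$
y=X\beta^*+\epsilon,\qquad\beta^*=(\beta_1,\ \gamma+\theta).
$$

**The prior concentrates on $\Theta_n$.** By Lemma E.2, for every $\theta$ in the cube,

$$
\max\Big(\frac{|\alpha_1|}{C_x},\frac{\alpha_2}{C_y}\Big)\,\omega|\langle h_i,\theta\rangle|\le\sqrt{A_2}\,\omega p\tau=O(p^{3/2}/n)=o(1). \tag{9}
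$$

For large $n$, this gives $\|x_i\|^2\le\rho C_x^2$ and $|x_{i1}|=o(C_x)$.

Next, $X=\omega H(I+\alpha_1(0,\theta)e_1^\top)$. Here $|\alpha_1|\le1/\beta_1$ and $\|\theta\|^2\le Lp\Psi/n^2\to0$. Since $\omega>1$, Lemma E.3 gives $\Sigma\succeq I$ for large $n$.

Let $\varrho_n=(\ln n/C_y^2)^{1/4}$, so that $\varrho_n\to0$ and $\varrho_nC_y/\sqrt{\ln n}\to\infty$. Let $\mathcal G$ be the event

$$
\max_i|\epsilon_i|\le\varrho_nC_y,\qquad\max_i\omega|\langle h_i,\gamma\rangle|\le\varrho_nC_y,\qquad\|\gamma\|\le(1-\beta_1)/2.
$$

The variables in the two maxima are centered Gaussians with bounded variance. The vector $\gamma$ has $o(n)$ independent Gaussian coordinates of variance $O(1/n)$. Hence $\mathbb P(\mathcal G^c)$ decays faster than every power of $n$.

For large $n$, on $\mathcal G$ we have $\|\beta^*\|\le1$ and $\|X\beta^*\|_\infty=o(C_y)$, so $(X,\beta^*)\in\Theta_n$. Also,

$$
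\mathcal G\subseteq\mathcal G_0:=\{\|y^0\|_\infty\le3\varrho_nC_y\}.
$$

On $\mathcal G_0$, (9) gives $\|y\|_\infty=o(C_y)$ for every $\theta$ in the cube, so nothing is clipped.

### E.4 Fisher information of the release

Condition on $y^0\in\mathcal G_0$. The released rows are then i.i.d. given $\theta$. Let $I_j(\theta)$ be the Fisher information of the whole release about $\theta_j$, and put $\Lambda=n^2p/\Psi_1$. We claim that, uniformly in $\theta$ and $y^0$,

$$
\sum_jI_j(\theta)\le\big(2\omega^4\mu^2\eta+o(1)\big)\Lambda. \tag{10}
$$

By Lemma E.2 and $C_x^2\asymp p$, we have $n^2A_2=O(\Lambda)$. The derivative of a rescaled record is

$$
\partial_j\zeta_i=\omega h_{ij}\,d,\qquad d=(\alpha_1e_1/s_x,\ \alpha_2/s_y),\qquad\|d\|^2=u\big(A_1r+A_2(1-r)\big)\le uA_2.
$$

**Small releases: $T\le\sqrt{n/p}$.** Revealing the weights can only increase the information. Given the weights, each row is Gaussian with identity covariance. By Lemma E.3,

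$$
\sum_jI_j\le T\omega^2\|d\|^2\,\mathbb E\Big\|\sum_iw_ih_i\Big\|^2\le4T\omega^2npA_2\cdot qc_2u.
$$

Admissibility gives $(qc_2u)^2\le2q^2\chi\le2e^{\mu^2}$. The right side is therefore $o(n^2A_2)=o(\Lambda)$, and (10) holds.

**Large releases: $T>\sqrt{n/p}$.** Here admissibility gives

$$
Tq^2\chi\le T(e^{\mu^2/T}-1)=\mu^2+o(1). \tag{11}
$$

Split $\zeta_i=\zeta_i^\perp+\zeta_i^\circ$, where $\zeta_i^\perp=(0,\omega h_i/s_x,0)$. The part $\zeta_i^\circ$ contains the first feature and the label. By Section E.3, there is a sequence $\iota_n\to0$ such that

$$
\|\zeta_i^\perp\|^2\le\|\zeta_i\|^2\le\rho u,\qquad\|\zeta_i^\circ\|^2\le\iota_nu.
$$

Also $d$ is orthogonal to every $\zeta_i^\perp$. Define

$$
Y_k(\zeta)=\sum_{l=1}^k\zeta^{\otimes(l-1)}\otimes d\otimes\zeta^{\otimes(k-l)},
$$

so that $\partial_j(\zeta_i^{\otimes k})=\omega h_{ij}Y_k(\zeta_i)$. We now estimate the terms of Lemma E.1, summed over $j$. Every estimate is uniform in $k$, because $\sup_kk^4\rho^k<\infty$.

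*Diagonal terms.* Since $\|Y_k(\zeta_i)\|^2\le k^2\|d\|^2(\rho u)^{k-1}$,

$$
\sum_{i,j}\|\partial_j(\zeta_i^{\otimes k})\|^2\le\omega^2np\,k^2\rho^{k-1}A_2u^k=o(\Lambda)u^k. \tag{12}
$$

*Removing $\zeta_i^\circ$.* For a family of tensors $(Y_i)$, define the seminorm

$$
N(Y_i)^2=\sum_j\Big\|\sum_i\omega h_{ij}Y_i\Big\|^2.
$$

For large $n$ we have $\|H\|_{\mathrm{op}}^2\le2n$, and hence $N(Y_i)^2\le2\omega^2n\sum_i\|Y_i\|^2$. Replacing one tensor factor at a time gives

$$
\|Y_k(\zeta_i)-Y_k(\zeta_i^\perp)\|\le k(k-1)\|d\|\sqrt{\iota_nu}\,(\rho u)^{(k-2)/2}.
$$

Therefore

$$
N\big(Y_k(\zeta_i)-Y_k(\zeta_i^\perp)\big)^2\le2\omega^2n^2k^4\rho^{k-2}\iota_nA_2u^k=o(\Lambda)u^k. \tag{13}
$$

*Main terms.* By orthogonality,

$$
\langle Y_k(\zeta_i^\perp),Y_k(\zeta_l^\perp)\rangle=k\|d\|^2\langle\zeta_i^\perp,\zeta_l^\perp\rangle^{k-1}.
$$

It follows that

$$
N\big(Y_k(\zeta_i^\perp)\big)^2=k\,\omega^2\|d\|^2\Big(\frac{\omega^2ur}{C_x^2}\Big)^{k-1}\sum_{i,l}G_{il}^k.
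$$

We evaluate this expression with Lemma E.3.

- For $k=1$, we have $\sum_{i,l}G_{il}\le4np$. The expression is at most $4\omega^2npA_2u=o(\Lambda)u$.
- For $k=2$, we have $\sum_{i,l}G_{il}^2=\|\sum_ih_ih_i^\top\|_F^2\le(1+o(1))n^2p$ and $r\|d\|^2=u\phi(r)$. By Lemma E.2, the expression is at most $(2\omega^4+o(1))\Lambda u^2$.
- For $k\ge3$, we have $\sum_{i,l}|G_{il}|^k\le p^{k-3}\sum_{i,l}|G_{il}|^3=o(n^2)p^{k-1}$. The expression is at most $k\rho^{k-1}\,o(n^2)A_2u^k=o(\Lambda)u^k$.

Combining these cases with (13) and the triangle inequality yields

$$
\sum_j\Big\|\sum_i\partial_j(\zeta_i^{\otimes k})\Big\|^2\le\big(2\omega^4\mathbf 1_{\{k=2\}}+o(1)\big)\Lambda u^k.
$$

Insert this bound and (12) into Lemma E.1, using $q/(1-q)\le1$. We obtain

$$
\sum_jI_j\le Tq^2\Lambda\sum_{k\ge1}\frac{c_k^2u^k}{k!}\big(2\omega^4\mathbf 1_{\{k=2\}}+o(1)\big)=Tq^2\chi\,\big(2\omega^4\eta+o(1)\big)\Lambda.
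$$

Together with (11), this proves (10).

### E.5 The Bayes risk

Let $\mathcal O$ denote the release, and give the estimator $y^0$ as additional information. Given $y^0$, the vector $\gamma$ is independent of $(\theta,\mathcal O)$. Every estimator therefore satisfies

$$
\mathbb E\|\check\beta-\beta^*\|^2\ge\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(\gamma\mid y^0)+\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(\theta\mid y^0,\mathcal O). \tag{14}
$$

**Sampling term.** For $\sigma>0$, Gaussian conjugacy gives

$$
\mathrm{Cov}(\gamma\mid y^0)=\sigma^2\Big(\omega^2\sum_ih_ih_i^\top+\frac nLI\Big)^{-1}.
$$

The matrix in parentheses has all diagonal entries equal to $n(\omega^2+1/L)$. By Jensen's inequality applied to its eigenvalues, the first term of (14) is at least

$$
\frac{\sigma^2(p-1)}{n(\omega^2+1/L)}. \tag{15}
$$

This bound is trivial for $\sigma=0$.

**Privacy term.** We use the van Trees inequality [10]. For a smooth model, and a product prior whose smooth marginal densities vanish at their endpoints and have Fisher information $J$, it states that every estimator satisfies

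$$
\mathbb E(\check\theta_j-\theta_j)^2\ge\frac1{\mathbb EI_j(\theta)+J}.
$$

Given $y^0\in\mathcal G_0$, the prior of $\theta$ is unchanged. The release has a positive density that is smooth in $\theta$ and has bounded Fisher information, so the inequality applies.

Sum over $j$, apply Cauchy–Schwarz, and use (10) with $\Psi_1\ge\beta_1^2\Psi$. The second term of (14) is at least

$$
\frac{\mathbb P(\mathcal G_0)\,(p-1)^2}{(2\omega^4\mu^2\bar\eta+o(1))\Lambda+p\pi^2/\tau^2}\ge\frac{(1-o(1))\,p\Psi/n^2}{2\omega^4\mu^2\bar\eta/\beta_1^2+\pi^2/L}. \tag{16}
$$

**From Bayes risk to minimax risk.** By projection, we may assume $\|\check\beta\|\le1$. Then $\mathbb E\|\check\beta-\beta^*\|^4=O(1)$ under the prior. Since $(X,\beta^*)\in\Theta_n$ on $\mathcal G$, Cauchy–Schwarz gives

$$
\sup_{\Theta_n}\mathbb E\|\check\beta-\beta^*\|^2\ge\mathbb E\|\check\beta-\beta^*\|^2-O\Big(\sqrt{\mathbb P(\mathcal G^c)}\Big),
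$$

where the expectation on the right is under the prior. The last term is $o(n^{-2})$, and hence $o(\mathcal R(\bar\eta))$.

Combine (14)–(16) and let $n\to\infty$. Then let $\omega\downarrow1$, $\beta_1\uparrow1$ and $L\to\infty$. We obtain $\liminf R(\mathcal D)/\mathcal R(\bar\eta)\ge1$, which proves (i). ∎

**Remark E.4 (Gaussian weights).** The lower bound $(1-o(1))\mathcal R(1)$ also holds for dense weights $w_{ti}\sim\mathcal N(0,1)$ with data-independent noise, provided that the order-2 divergence in Theorem 3.1(i) is at most $\mu^2$.

Indeed, a row is then $\mathcal N(0,\Gamma)$ with $\Gamma=I+\sum_i\zeta_i\zeta_i^\top\succeq I$. Its Fisher information is

$$
\tfrac12\mathrm{tr}\big((\Gamma^{-1}\partial\Gamma)^2\big)\le\tfrac12\Big\|\sum_i\partial(\zeta_i^{\otimes2})\Big\|^2.
$$

The divergence is at least that of $\mathcal N(0,1+u)^{\otimes T}$ from $\mathcal N(0,1)^{\otimes T}$. This equals $-\frac T2\ln(1-u^2)\ge T\ln(1+u^2/2)$ for $u<1$, and it is infinite otherwise. Sections E.3–E.5 therefore apply with $q=c_2=1$ and $\chi=u^2/2$, keeping only the term $k=2$ and omitting the diagonal terms.

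## Appendix F. Proof of Corollary 3.4

For calibrated Avg-Mix we have $e^u-1=\mu^2/\nu^2$, so

$$
2\eta\mu^2=\nu^2\ln^2(1+\mu^2/\nu^2).
$$

Both parts of Theorem 3.3 apply with this value of $\eta$, which proves (a).

For (b), suppose that $a\ge0$. Let $\mathbb E'$ denote expectation under the law of $a$ reweighted by $a^2/c_2$, and put $s=\mathbb E'a>0$. For every integer $k\ge1$, the function $a\mapsto a^{k-2}$ is convex on $(0,\infty)$. Jensen's inequality gives

$$
c_k=c_2\,\mathbb E'a^{k-2}\ge c_2s^{k-2}.
$$

Therefore

$$
\chi\ge c_2^2s^{-4}\big(e^{s^2u}-1\big),\qquad\eta\le\frac{(s^2u)^2}{2(e^{s^2u}-1)}\le\eta_+.
$$

Apply Theorem 3.3(i) with $\bar\eta=\eta_+$ to a sequence of designs that approaches the infimum. This gives the lower bound. Part (a) with $u=u_+$ gives the matching upper bound.

For (c), every design has $\eta\le1$, so the same argument gives the lower bound $(1-o(1))\mathcal R(1)$. Sign-Mix has $\eta=u^2/(2(\cosh u-1))\to1$ as $u\to0$. Choose $T$ so large that $q=\mu/\sqrt{T\chi}\to0$ and $Tp^2/n^2\to\infty$, and apply Theorem 3.3(ii).

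In all three cases, the privacy claim follows from Theorem 3.1(ii). ∎
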